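# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF $L_2$ DEVIATIONS OF ORTHOGONAL SERIES DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be a trigonometric or Legendre series estimate of order $m$ of a density $f$, based on $n$ independent observations, and let $T_n$ be the normalized integral of $(f_n-Ef_n)^2w^2$, where $w$ is a weight function. Viollaz (1980) proved that $T_n$ is asymptotically normal when $m$ is proportional to $n^\delta$, $0<\delta<\frac14$. We give a short proof, in which the Laplace transform of $T_n$ is written as a Gaussian average of a characteristic function and the latter is expanded as in Lyapunov's theorem. The functions $f$ and $w$ need only be bounded. The proof applies when $m\to\infty$ with $m=o(n^{2/5})$ in the trigonometric case (under Viollaz's conditions on the multipliers) and $m=o(n^{2/7})$ in the Legendre case. A refinement gives $m=o(n)$ in both cases, provided that $w(x)=O((1-x^2)^{1/4})$ in the second.

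*AMS subject classifications.* Primary 62G07; secondary 62E20, 60F05.

*Key words and phrases.* Integrated squared error, orthogonal series, Laplace transform, Gaussian linearization.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R$. Fix an orthonormal basis $(\phi_\nu)$ of $L_2[a,b]$ and a Borel function $w$ that is positive on $(a,b)$ and vanishes outside $[a,b]$. Let $I_m$ be a set of $N$ indices: $\{-m,\dots,m\}$ for the trigonometric system and $\{0,\dots,m\}$ for the Legendre system. Given real multipliers $a_\nu=a_\nu(m)$, the function $g=fw$ is estimated by

$$g_n=\sum_{\nu\in I_m}a_\nu\hat d_\nu\phi_\nu,\qquad \hat d_\nu=\frac1n\sum_{j=1}^n\phi_\nu(X_j)w(X_j),$$

and $f$ is estimated on $(a,b)$ by $f_n=g_n/w$. The statistics of interest are

$$T_n=\frac nN\int_a^b(g_n-Eg_n)^2\,dx,\qquad T_n^*=\frac nN\int_a^b(g_n-g)^2\,dx .$$

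Viollaz (1980) found their limit laws. His main result is his Theorem 3.1, on $T_n$ for the trigonometric system, and its Legendre counterpart is his Theorem 5.1. Following Bickel and Rosenblatt (1973), he couples the empirical process with a Brownian bridge, bounds the variation of the kernel, passes to Brownian motion, and estimates the traces of three powers of a covariance matrix. Related results are due to Nadaraya (1976) and Ghorai (1980).

Later methods avoid the coupling and allow larger $m$. The usual one splits $T_n$ into a diagonal part and a degenerate $U$-statistic. The latter is treated by the martingale central limit theorem (Hall (1984), de Jong (1987), Peng and Schick (2018)) or by Stein's method (Döbler and Peccati (2017)). In either case one must prove that a conditional variance concentrates, and check a Lindeberg-type condition. Xu, Zhang and Wu (2014) instead prove an invariance principle that reduces the squared norm of a sample mean to the Gaussian case.

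The proof below uses no coupling, decomposition, martingale or replacement of summands, and it estimates no moment of $T_n$. The only limit theorem it quotes is the continuity theorem for moment generating functions. It starts from the identity

$$e^{-\varepsilon|x|^2/2}=Ee^{iV\cdot x},\qquad V\sim\mathcal N(0,\varepsilon I),\tag{1.1}$$

which turns the squared norm of a sum into a linear function of the summands.

This device is classical and is often named after Hubbard and Stratonovich. Hsu, Kakade and Zhang (2012) used its real version for tail bounds. The closest work known to us is Spokoiny (2023). He splits the Gaussian average at a ball, expands inside the ball, and treats the lower tail through the characteristic function. This yields deviation inequalities under sub-Gaussian and tilted-moment conditions. For quantitative Gaussian approximation of squared norms, see also Naumov, Samsonov, Spokoiny and Ulyanov (2026). Our observation is that negative exponents alone determine the limit law, and that for these the crudest estimates suffice, because a characteristic function is bounded by one. The contribution is the resulting proof. Limit theorems like our Lemma 2.1 are also available from the methods of the preceding paragraph.

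Section 2 contains the probabilistic argument, and Section 3 deduces Viollaz's main theorem. Sections 4, 5 and 6 recover the theorems in his sections with the same numbers; we do not revisit his local power calculations. The Appendix enlarges the range of $m$ and is not needed for any of his theorems.

## 2. Approximation of the Laplace transform

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Rightarrow$ for convergence in law. The law $\mathcal N(0,0)$ is the point mass at $0$.

Curtiss (1942) proved that probability laws $Q_n$ converge weakly to $Q$ if their moment generating functions are finite and converge to that of $Q$ on a neighborhood of $0$. We need the following known one-sided form (see Mukherjea, Rao and Suen (2006)), and include its derivation.

**Theorem 2.1.** *Let $\tau\ge0$. If $Ee^{-tW_n}$ is finite and tends to $e^{\tau t^2}$ for every $t>0$, then $W_n\Rightarrow\mathcal N(0,2\tau)$.*

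**Proof.** Let $W\sim\mathcal N(0,2\tau)$. Multiply the laws of $W_n$ and $W$ by $e^{-x}$ and normalize, obtaining $Q_n$ and $Q$. The normalizing constants converge, and the moment generating functions converge on $(-1,1)$, so $Q_n\Rightarrow Q$. Integrating $e^xu(x)$ gives $Eu(W_n)\to Eu(W)$ for every continuous $u$ with compact support. □

**Lemma 2.1.** *For each $n$, let $Y,Y_1,\dots,Y_n$ be i.i.d. vectors in $\mathbb R^N$ with $|Y|\le L$, where $N=N(n)\to\infty$ and $L=L(n)\ge1$. Put $B=EYY^{\mathsf T}$ and $S_n=n^{-1/2}\sum_j(Y_j-EY)$. Suppose that*

$$\|B\|=O(1),\qquad N^{-1}\operatorname{tr}B^2\to\tau,\tag{2.1}$$

$$L^2N^{3/2}=o(n).\tag{2.2}$$

*Then $N^{-1/2}(|S_n|^2-\operatorname{tr}B)\Rightarrow\mathcal N(0,2\tau)$.*

**Proof.** Let $\xi=Y-EY$, let $\Sigma$ be its covariance matrix, and put $q(v)=v^{\mathsf T}\Sigma v$. We have $0\le\Sigma\le B$, and $B-\Sigma$ has rank at most one. Replacing $B$ by $\Sigma$ therefore changes $\operatorname{tr}B$ and $\operatorname{tr}B^2$ by $O(1)$, so it suffices to treat $W_n=N^{-1/2}(|S_n|^2-\operatorname{tr}\Sigma)$.

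Fix $t>0$, put $\varepsilon=2tN^{-1/2}$, and let $V\sim\mathcal N(0,\varepsilon I)$. If $\psi$ is the characteristic function of $S_n$, then (1.1) and Fubini's theorem give

$$Ee^{-tW_n}=e^{\varepsilon\operatorname{tr}\Sigma/2}\,E\psi(V).\tag{2.3}$$

On the ball $A=\{v:|v|^2\le4\varepsilon N\}$ we have $q(v)=O(N^{1/2})$ and

$$E|v\cdot\xi|^3\le2L|v|\,q(v)=O(LN^{3/4})=o(n^{1/2}).$$

Also $q(v)^2=O(N)=o(n)$. Taylor's formula thus gives, uniformly on $A$,

$$\psi(v)=\Big(1-\frac{q(v)}{2n}+o\Big(\frac1n\Big)\Big)^n=(1+o(1))\,e^{-q(v)/2}.$$

Outside $A$, both $|\psi|$ and $e^{-q/2}$ are at most $1$, and by Markov's inequality

$$P(V\notin A)\le e^{-N}Ee^{|V|^2/(4\varepsilon)}=e^{-N}2^{N/2}\le e^{-N/2}.$$

Hence, with $D=Ee^{-q(V)/2}$,

$$E\psi(V)=(1+o(1))D+O(e^{-N/2}).\tag{2.4}$$

The eigenvalues $\lambda_k$ of $\Sigma$ are bounded and $N\varepsilon^3\to0$, so

$$D=\prod_{k=1}^N(1+\varepsilon\lambda_k)^{-1/2}=\exp\Big(-\frac\varepsilon2\operatorname{tr}\Sigma+\tau t^2+o(1)\Big).\tag{2.5}$$

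Since $\varepsilon\operatorname{tr}\Sigma=O(N^{1/2})$, the last term of (2.4) is $o(D)$. Now (2.3) gives $Ee^{-tW_n}\to e^{\tau t^2}$, and Theorem 2.1 applies. □

To apply the lemma, put $h=fw^2$ and

$$Y_j=\big(a_\nu\phi_\nu(X_j)w(X_j)\big)_{\nu\in I_m},$$

with $Y_j=0$ if $X_j\notin[a,b]$. By orthonormality,

$$T_n=\frac{|S_n|^2}N,\qquad v^{\mathsf T}Bv=\int_a^b\Big(\sum_\nu v_\nu a_\nu\phi_\nu\Big)^2h\,dx\le(\sup h)\big(\max_\nu a_\nu^2\big)|v|^2.\tag{2.6}$$

Thus $\|B\|=O(1)$ whenever $f$, $w$ and the multipliers are bounded. It remains to find $L$ and two traces.

## 3. The trigonometric case

Take $[a,b]=[-\pi,\pi]$ and $N=2m+1$. Let $\phi_0=(2\pi)^{-1/2}$, $\phi_\nu(x)=\pi^{-1/2}\cos\nu x$ for $\nu>0$, and $\phi_\nu(x)=\pi^{-1/2}\sin\nu x$ for $\nu<0$.

**Theorem 3.1.** *Let $f$ and $w$ be bounded on $[-\pi,\pi]$. Suppose that the $a_\nu(m)$ are uniformly bounded, that $a_{-\nu}=a_\nu$, and that as $m\to\infty$*

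$$\max_{-m\le\nu<m}|a_{\nu+1}-a_\nu|\to0,\qquad \frac1N\sum_{|\nu|\le m}a_\nu^4\to a^{(4)}.\tag{3.1}$$

*If $m\to\infty$ and $m=o(n^{2/5})$, then*

$$N^{1/2}\Big(T_n-\frac1{2\pi N}\sum_{|\nu|\le m}a_\nu^2\int_{-\pi}^\pi fw^2\,dx\Big)\Rightarrow\mathcal N\Big(0,\ \frac{a^{(4)}}\pi\int_{-\pi}^\pi f^2w^4\,dx\Big).$$

**Proof.** Since $a_{-\nu}=a_\nu$,

$$Y_j\cdot Y_l=\frac{w(X_j)w(X_l)}{2\pi}\sum_{|\nu|\le m}a_\nu^2e^{i\nu(X_j-X_l)}.\tag{3.2}$$

The case $j=l$ shows that we may take $L^2=O(N)$, so (2.2) holds. It also gives

$$\operatorname{tr}B=E|Y|^2=\frac1{2\pi}\sum_\nu a_\nu^2\int h\,dx .$$

Let $c_k=(2\pi)^{-1}\int e^{ikx}h(x)\,dx$, and set $a_\nu=0$ for $|\nu|>m$. Taking the squared modulus in (3.2), we get

$$\frac{\operatorname{tr}B^2}N=\frac{E(Y_1\cdot Y_2)^2}N=\sum_{k\in\mathbb Z}|c_k|^2\Big(\frac1N\sum_\nu a_\nu^2a_{\nu+k}^2\Big).$$

The factor in parentheses is uniformly bounded. For fixed $k$ it tends to $a^{(4)}$, because by (3.1) all but at most $|k|$ of its $N$ terms are $a_\nu^4+o(1)$, uniformly in $\nu$. By dominated convergence and Parseval's identity, (2.1) holds with $\tau=a^{(4)}(2\pi)^{-1}\int h^2\,dx$. Lemma 2.1 and (2.6) finish the proof. □

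**Remark.** The hypotheses of Viollaz's Theorem 3.1 imply these. A function of bounded variation is bounded, the first part of (3.1) is the case $\mu=1$ of his condition (3.3), and $\frac14<\frac25$. His conditions (2.12) and (3.3a) and the smoothness of $w$ have not been used.

## 4. The Dirichlet and Fejér estimators

Let $f$, $w$ and $m$ be as in Theorem 3.1. The Dirichlet estimator has $a_\nu=1$, so

$$N^{1/2}\Big(T_n-\frac1{2\pi}\int fw^2\,dx\Big)\Rightarrow\mathcal N\Big(0,\frac1\pi\int f^2w^4\,dx\Big).$$

The Fejér estimator has $a_\nu=1-|\nu|/(m+1)$. Riemann sums give $N^{-1}\sum a_\nu^2=\frac13+O(N^{-1})$ and $a^{(4)}=\frac15$, so

$$N^{1/2}\Big(T_n-\frac1{6\pi}\int fw^2\,dx\Big)\Rightarrow\mathcal N\Big(0,\frac1{5\pi}\int f^2w^4\,dx\Big).$$

These two statements contain Viollaz's Theorems 4.1 and 4.2.

## 5. The Legendre case

Take $[a,b]=[-1,1]$, $N=m+1$ and $a_\nu=1$, and let $\phi_\nu=p_\nu$ be the orthonormal Legendre polynomials. The functions $u_\nu(\theta)=(\sin\theta)^{1/2}p_\nu(\cos\theta)$ are orthonormal on $(0,\pi)$.

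We use three classical facts (Szegő (1939), Sections 7.21, 7.3 and 8.21). Uniformly in $\nu\ge0$, $|x|\le1$ and $0<\theta<\pi$,

$$p_\nu(x)^2\le\nu+\tfrac12,\qquad u_\nu(\theta)=O(1),\tag{5.1}$$

$$u_\nu(\theta)=\Big(\frac2\pi\Big)^{1/2}\cos\Big(\big(\nu+\tfrac12\big)\theta-\frac\pi4\Big)+O\Big(\frac1{(\nu+1)\sin\theta}\Big).\tag{5.2}$$

Formula (5.2), due to Stieltjes, is also the starting point of Viollaz's trace computation.

**Theorem 5.1.** *Let $f$ and $w$ be bounded on $[-1,1]$ and let $m\to\infty$. Suppose either that $m=o(n^{2/7})$, or that $w(x)=O((1-x^2)^{1/4})$ and $m=o(n^{2/5})$. Then*

$$N^{1/2}\Big(T_n-\frac1\pi\int_{-1}^1\frac{fw^2}{(1-x^2)^{1/2}}\,dx\Big)\Rightarrow\mathcal N\Big(0,\ \frac2\pi\int_{-1}^1\frac{f^2w^4}{(1-x^2)^{1/2}}\,dx\Big).$$

**Proof.** By (5.1) we may take $L^2=O(N^2)$ in the first case and $L^2=O(N)$ in the second. Either way (2.2) holds. Put $H(\theta)=h(\cos\theta)$ and

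$$c_k=\frac1\pi\int_0^\pi H\cos k\theta\,d\theta,\qquad s_k=\frac1\pi\int_0^\pi H\sin k\theta\,d\theta,\qquad\tau=\frac1\pi\int_0^\pi H^2\,d\theta=\sum_{k\in\mathbb Z}c_k^2 .$$

By (5.1), the remainder in (5.2) is also bounded. It is therefore $O(((\nu+1)\sin\theta)^{-2/3})$, and its $L_1$ norm is $O((\nu+1)^{-2/3})$. Hence the entries of $B$ are

$$b_{\mu\nu}=\int_0^\pi u_\mu u_\nu H\,d\theta=c_{\mu-\nu}+s_{\mu+\nu+1}+O\big((1+\min(\mu,\nu))^{-2/3}\big).\tag{5.3}$$

The sequence $(s_k)$ is square summable, so the Cauchy–Schwarz inequality applied to its tail gives $\sum_{\nu\le m}s_{2\nu+1}=o(N^{1/2})$. Thus $\operatorname{tr}B=Nc_0+o(N^{1/2})$.

For fixed $k$, (5.3) gives $b_{\nu+k,\nu}\to c_k$ as $\nu\to\infty$. Keeping finitely many diagonals in $\operatorname{tr}B^2=\sum b_{\mu\nu}^2$, and then letting their number grow, we get $\liminf N^{-1}\operatorname{tr}B^2\ge\tau$. In the other direction, Bessel's inequality gives

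$$\sum_\mu b_{\mu\nu}^2\le\int_0^\pi u_\nu^2H^2\,d\theta .$$

The right side tends to $\tau$ as $\nu\to\infty$, by (5.3) with $H^2$ in place of $H$. Hence $N^{-1}\operatorname{tr}B^2\to\tau$. Apply Lemma 2.1, and substitute $x=\cos\theta$ in $c_0$ and $\tau$. □

## 6. The asymptotic distribution of $T_n^*$

Let $\beta_m^2=\int_a^b(Eg_n-g)^2\,dx$.

**Theorem 6.1.** *Let $f$ and $w$ be bounded on $[a,b]$ and let the multipliers be uniformly bounded. If $n\beta_m^2=o(N^{1/2})$, then $N^{1/2}(T_n^*-T_n)\to0$ in probability. Under this condition, $T_n^*$ may therefore replace $T_n$ in Theorems 3.1 and 5.1.*

**Proof.** Let $r$ be the vector of coefficients of $Eg_n-g$ with indices in $I_m$, so that $|r|\le\beta_m$. Expanding the square gives

$$N^{1/2}(T_n^*-T_n)=2(n/N)^{1/2}\,r\cdot S_n+nN^{-1/2}\beta_m^2 .$$

By (2.6), $E(r\cdot S_n)^2\le r^{\mathsf T}Br=O(\beta_m^2)$. Both terms therefore tend to $0$ in probability. □

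Viollaz's Theorems 6.1 and 6.2 concern the Dirichlet and Legendre estimators. They assume that $f$ and $w$ have second derivatives of bounded variation and that $\frac2{11}<\delta<\frac14$. Since then $n=o(m^{11/2})$, it suffices to check that $\beta_m^2=O(m^{-5})$.

In the Dirichlet case his hypotheses also make $w$ and $w'$ vanish at $\pm\pi$. Integration by parts shows that the Fourier coefficients of $g$ are $O(|\nu|^{-3})$, which gives the bound.

In the Legendre case the same coefficient estimate holds for the periodic function $g(\cos\theta)$. Its Fourier sum of order $m$ is $R(\cos\theta)$ for a polynomial $R$ of degree at most $m$. Since $Eg_n$ is the best $L_2$ approximation of $g$ by such polynomials,

$$\beta_m^2\le\int_{-1}^1(g-R)^2\,dx\le\int_0^\pi\big(g(\cos\theta)-R(\cos\theta)\big)^2\,d\theta=O(m^{-5}).$$

## APPENDIX

### On the range of $m$

A better choice of the set $A$ extends the argument to $m=o(n)$. We use two standard facts about a standard normal vector $G$ in $\mathbb R^N$ (Boucheron, Lugosi and Massart (2013), Theorems 5.6 and 3.20):

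(i) If $F$ is $\ell$-Lipschitz, then $P(F(G)\ge EF(G)+x)\le e^{-x^2/(2\ell^2)}$ for $x>0$.

(ii) If $F$ is continuously differentiable, then $\operatorname{Var}F(G)\le E|\nabla F(G)|^2$.

As in Spokoiny (2023), the cubic term of the expansion is estimated in mean square.

**Lemma A.1.** *Lemma 2.1 remains true if (2.2) is replaced by the conditions $L^2=O(N)$ and $N=o(n)$.*

**Proof.** Keep the notation of the proof of Lemma 2.1. In view of (2.3) and (2.5), we need only show that $E\psi(V)=(1+o(1))D$. Put

$$\kappa(v)=E(v\cdot\xi)^3,\qquad\rho(v)=\big(E(v\cdot\xi)^4\big)^{1/4}.$$

Every centered normal vector $U$ with covariance at most $\varepsilon I$ satisfies

$$E\rho(U)^4\le3\varepsilon^2E|\xi|^4=O(N).\tag{A.1}$$

The function $\rho$ is a seminorm, and $\rho(v)^4\le4L^2|v|^2q(v)=O(N)|v|^4$. Hence $x\mapsto\rho(\varepsilon^{1/2}x)$ has a bounded Lipschitz constant. By (2.5), $\log(1/D)=O(N^{1/2})$. So by (i) and (A.1), for a large enough constant $M$ the set $A=\{v:\rho(v)\le MN^{1/4}\}$ satisfies $P(V\notin A)=o(D)$.

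For $v\in A$ let $z=Ee^{iv\cdot\xi/\sqrt n}-1$. Then $|z|\le\rho(v)^2/(2n)=O(N^{1/2}/n)$, and Taylor's formula gives, uniformly on $A$,

$$n\log(1+z)=nz+O(N/n)=-\frac{q(v)}2-\frac{i\kappa(v)}{6n^{1/2}}+O(N/n).$$

As $\kappa$ is real, $|\psi-e^{-q/2}|\le(n^{-1/2}|\kappa|+o(1))\,e^{-q/2}$ on $A$. Weighting the law of $V$ by $e^{-q/2}/D$ gives the law of $U\sim\mathcal N(0,(\varepsilon^{-1}I+\Sigma)^{-1})$, whose covariance is at most $\varepsilon I$. Thus

$$|E\psi(V)-D|\le D\big(n^{-1/2}E|\kappa(U)|+o(1)\big).$$

Finally, $E\kappa(U)=0$ because $\kappa$ is odd, and $|\nabla\kappa|\le3\|\Sigma\|^{1/2}\rho^2$ by the Cauchy–Schwarz inequality. By (ii) and (A.1),

$$E\kappa(U)^2\le\varepsilon E|\nabla\kappa(U)|^2=O(N^{1/2})=o(n).\qquad\square$$

Consequently Theorem 3.1 holds whenever $m\to\infty$ and $m=o(n)$. So does Theorem 5.1 if $w(x)=O((1-x^2)^{1/4})$.

**Remark.** This also covers $T_n^*$ for the Fejér estimator, which Viollaz noted was beyond the reach of his method. Let $f$ and $w$ be bounded, and suppose that the periodic extension of $g$ is absolutely continuous with square integrable derivative. Parseval's identity gives $\beta_m^2\le(m+1)^{-2}\int(g')^2\,dx$. By Theorem 6.1, $T_n^*$ has the Fejér limit law of Section 4 if $m/n^{2/5}\to\infty$ and $m=o(n)$.
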